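# FEEDBACK THROUGH THE HIDDEN MODEL: A PRODUCT LAW FOR THE PRIVACY OF FED-SGM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fed-SGM (Li et al., 2025) compresses federated updates with a Gaussian sketch that is kept from the server. A recent secure protocol (Anonymous, 2027) aims to show the server nothing but the noisy sketched sums. We ask how private this transcript is when the sketches, the model and the sampled cohorts are all hidden perfectly. The published multi-round guarantee is false in this setting, even for smooth convex losses. One client can steer the hidden model, and the model then changes the update norms of the other clients.

We replace the guarantee with a product law. Let $\mu_1$ be the privacy loss without amplification by sketching, and let $\mu_2$ be the claimed loss multiplied by the number of clients. For gradient descent, the worst-case Hellinger distance between neighboring transcripts is $\Theta(\min\{1,\mu_1\}\min\{1,\mu_2\})$. This holds when each client expects to be sampled at least once, and the noise multiplier, the numbers of clients and rounds, and the run's signal-to-noise ratio exceed a constant. For small $\epsilon$ and under mild size conditions, we also determine the noise needed for $(\epsilon,\delta)$-privacy up to logarithmic factors. At hyperparameters for which $\epsilon=1.60$ has been reported, an explicit synthetic loss has $\epsilon>30$.

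## 1 INTRODUCTION

In federated learning (FL), clients train a shared model by sending updates to a server (McMahan et al., 2017). The updates are expensive to transmit and can expose the data behind them. Sketching addresses the first problem. Client-level differential privacy (DP), usually obtained by clipping and Gaussian noise (Dwork et al., 2006; Abadi et al., 2016), addresses the second.

Li et al. (2025) observed that a secret Gaussian sketch can serve both purposes, because the law of a sketched vector depends only on its norm. Their algorithm, Fed-SGM, samples $N$ of $C$ clients in each of $T$ rounds. It uses sketch dimension $b$, clipping threshold $\tau$ and per-client noise scale $\sigma$. With $q=N/C$, they state that it is $(\epsilon,\delta)$-private for $\epsilon\le c_3q\sqrt T$ whenever

$$\sigma^2\ge \frac{c_4\,q\tau^2\sqrt T\,\log(2qT/\delta)}{\sqrt b\,\epsilon}.\tag{1}$$

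Anonymous (2027), our source paper, studies how to deploy this guarantee. Its Protocol 3.1 uses secure computation to hide the sketch and reveal only the aggregate of each round.

Hiding the sketch, however, also hides the model. The composition argument behind (1) needs each round to be private given the earlier *outputs*. The per-round analysis instead fixes the current *model*, which is not a function of those outputs. Changing one client changes the model, so all $N$ updates can differ in a later round, including rounds in which that client is absent.

In this paper, we quantify this feedback. First, we construct losses that exploit it (Section 3). Suppose that clients are sampled at least once on average, that $C$, $T$ and $\sqrt{NT}\tau/\sigma$ exceed a constant, and that the noise is large enough to give $\mu_2\le1$. Then a one-dimensional plateau leaks more than (1) accounts for by a factor of order $\min\{C,\sqrt{NT}\tau/\sigma\}$, ignoring the logarithm in (1). A second construction refutes (1) with smooth convex losses and a stable step size.

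Second, as our main result, we prove an upper bound for arbitrary losses, local training and global optimizers (Section 4). Information must pass from the client into the model, and then from the model into the transcript. We show that the strengths of these two steps multiply, although they are interleaved and share their noise. The bound matches the plateau attack when the noise multiplier exceeds a constant, and it yields a corrected noise calibration. Section 5 evaluates an attack at the source paper's hyperparameters.

## 2 THE SERVER'S VIEW OF FED-SGM

We use the ideal version of Algorithm 1 in the source paper. The model lies in $\mathbb R^d$, and rounds are indexed by $t=0,\dots,T-1$.

**Client Update.** A uniformly random cohort $\mathcal C_t$ of $N$ clients is drawn. Each member computes an update from its data, the current model and fresh randomness, and clips it to norm $\tau$. Let $\gamma_t$ be the sum of these updates.

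**Server Update.** The server receives and broadcasts

$$Y_t=R_t\gamma_t+z_t,\qquad z_t\sim\mathcal N(0,v_*I_b),\qquad v_*=N\sigma^2,$$

where $R_t\in\mathbb R^{b\times d}$ has fresh i.i.d. $\mathcal N(0,1/b)$ entries.

**Global Step.** The clients update the model using $R_t^\top Y_t$.

The server sees only the transcript $Y=(Y_t)_{t<T}$, and no client colludes with it. Showing it more would preserve our lower bounds, but our upper bounds need this restriction. Write $Q_D$ for the law of $Y$ on dataset $D$. As in the source paper, *neighbors* differ by replacing one client's data.

The following observation is due to Li et al. (2025). Given the past and $\gamma_t$,

$$Y_t\sim\mathcal N(0,v_tI_b),\qquad v_t=v_*+\frac{\|\gamma_t\|^2}{b}\in[v_*,(1+\nu)v_*],\qquad \nu=\frac{N\tau^2}{b\sigma^2}.\tag{2}$$

Our results use five parameters.

| Parameter | Meaning |
|---|---|
| $s=\tau/(\sqrt N\sigma)$ | inverse noise multiplier |
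| $\Sigma=\sqrt{NT}\,\tau/\sigma$ | signal-to-noise ratio of the whole run |
| $\mu_1=q\sqrt T\,s=\Sigma/C$ | usual loss of the subsampled Gaussian mechanism, for small $s$ |
| $\mu_2=\sqrt{Tb}\,\nu$ | visibility of the entire population through (2) |
| $\mu_0=\mu_2/C$ | loss claimed by (1), without its logarithm |

For laws with densities $f,f'$, the Hellinger distance is $\mathsf H=\|\sqrt f-\sqrt{f'}\|_2$. Its square is at most every Rényi divergence of order at least $1/2$, so our lower bounds also apply to Rényi DP (Mironov, 2017).

**Lemma 2.1.** *If the transcript is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le\epsilon^2$, then $\mathsf H(Q_D,Q_{D'})\le3\epsilon$ for all neighbors.*

Throughout, $\kappa$ is a sufficiently large absolute constant that may differ between statements. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 3 LOWER BOUNDS: FEEDBACK ATTACKS

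In this section, clients take one local step with exact gradients, and the global optimizer is gradient descent from a fixed point $\theta_0=0$:

$$\theta_{t+1}=\theta_t-\tfrac{\eta}{N}R_t^\top Y_t .$$

We call this *the GD instantiation*. The step size $\eta>0$ is arbitrary. All our losses have gradients of norm at most $\tau$, so clipping is inactive. Proofs are in Appendix B.

**Theorem 3.1 (One-dimensional attacks).** *Consider the GD instantiation with $C,T\ge\kappa$ and $qT\ge1$. In each case below, there are neighbors $D,D'$ whose losses are smooth and depend on one coordinate.*

*(a) If $\Sigma\ge\kappa$, then*
$$\mathsf H(Q_D,Q_{D'})\gtrsim\min\{1,\mu_1\}\min\{1,\mu_2\}.$$
*The losses are $L$-smooth with $\eta L\le\min\{C,\Sigma\}/T$.*

*(b) If $s\ge\kappa\sqrt{\log T}$ and $b\ge\kappa\log T$, then $\mathsf H(Q_D,Q_{D'})\gtrsim\min\{1,\mu_2\}$.*

In (a), the model starts on a plateau. A small persistent push takes it over the edge, after which every client sends an update of norm $\tau$. In (b), a single participation knocks the model out of a shallow well. Convexity rules out both landscapes, but it does not restore (1).

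**Theorem 3.2 (Convex attack).** *Consider the GD instantiation with $d\ge2$ and $N\le C/2$. Put $\Sigma'=\sqrt T\min\{1,\tau/\sigma\}$, and assume $C,\Sigma'\ge\kappa$. There are neighbors with convex $L$-smooth losses, $\eta L\le1$, depending on two coordinates, such that*

$$\mathsf H(Q_D,Q_{D'})\gtrsim\frac1N\min\Big\{1,\frac{\Sigma'}{C}\Big\}\min\{1,\mu_2\}.$$

*Remark 3.3.* No absolute constants $c_3,c_4$ make (1) valid. Take $N=4$, $T=b=C^2$, a small constant $\epsilon$, and $\delta=\epsilon^2$. Then (1) permits $\sigma^2=O(\tau^2\log C/C)$. For large $C$, this gives $\Sigma'=C$ and $\mu_2\ge1$. Theorem 3.2 now gives $\mathsf H\gtrsim1$, contradicting Lemma 2.1.

*Remark 3.4.* When $\sigma\le\tau$, $T\le C^2$ and $\mu_2\le1$, the convex bound is $\mu_0\sqrt T/N$. It grows linearly in $T$, whereas (1) predicts growth as $\sqrt T$.

## 4 UPPER BOUNDS: THE PRODUCT LAW

### 4.1 Privacy Guarantee

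The next theorem allows any losses, any number of local steps and any global optimizer. Proofs for this section are in Appendix C.

**Theorem 4.1.** *Let $p\ge2$ and let $D,D'$ be neighbors. In each case below, there is a law $P$ such that $\|dQ/dP-1\|_{L^p(P)}$ is at most the stated quantity for both $Q=Q_D$ and $Q=Q_{D'}$:*

*(i) $\kappa p^{3/2}\mu_1$, if $\kappa ps\le1$ and $\kappa p^{3/2}\mu_1\le1$;*

*(ii) $\kappa p^{3/2}\mu_2$, if $\kappa p^{3/2}\mu_2\le1$;*

*(iii) $\kappa\,(p^{3/2}\mu_0+p^3\mu_1\mu_2)$, if the hypotheses of both (i) and (ii) hold.*

Parts (i) and (ii) are composition bounds, and the new content is (iii). Its first term is the client's direct effect, which (1) accounts for. Its second term is the feedback. Since $\mu_1\mu_2=\Sigma\mu_0$, feedback dominates as soon as the training signal exceeds the noise.

### 4.2 Tightness and Noise Calibration

Let $\mathsf H_*$ be the supremum of $\mathsf H(Q_D,Q_{D'})$ over neighbors with smooth losses in the GD instantiation. The upper bounds below also hold in the generality of Theorem 4.1.

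**Theorem 4.3 (Product law).**

*(a) Let $C,T,\Sigma\ge\kappa$ and $qT\ge1$. If $s\le1/\kappa$ or $q^2T\ge1$, then*
$$\mathsf H_*\asymp\min\{1,\mu_1\}\min\{1,\mu_2\}.$$

*(b) Let $C,T\ge\kappa$ and $qT\ge1$. If $s\ge\kappa\sqrt{\log T}$ and $b\ge\kappa\log T$, then $\mathsf H_*\asymp\min\{1,\mu_2\}$.*

*(c) For all parameters, $\mathsf H_*^2\le2-2e^{-\mu_2^2/16}$. Equality holds in the limit when $\mu_2$ is fixed and $\min\{\mu_1,qT\}\to\infty$.*

In the limit in (c), replacing one client is exactly as visible as replacing all $C$ clients.

To calibrate the noise, define

$$\sigma_0=\frac{\tau}{\sqrt N},\qquad \sigma_1=\frac{\tau\sqrt{NT}}{C\epsilon},\qquad \sigma_2=\tau\Big(\frac{N\sqrt T}{\epsilon\sqrt b}\Big)^{1/2},\qquad \sigma_3=\tau\Big(\frac{N^{3/2}T}{C\epsilon\sqrt b}\Big)^{1/3}.$$

These solve $s=1$, $\mu_1=\epsilon$, $\mu_2=\epsilon$ and $\mu_1\mu_2=\epsilon$, respectively. Set

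$$\sigma_*=\min\big\{\sigma_2,\ \max\{\sigma_0,\min\{\sigma_1,\sigma_3\}\}\big\}.$$

**Corollary 4.4 (Noise threshold).** *Assume $T\ge\kappa$, $qT\ge1$, $b\ge\kappa\log T$, $1/C\le\epsilon\le1/\kappa$ and $0<\delta\le\epsilon^2$.*

*(a) If $\sigma\ge\kappa\log^{3/2}(1/\delta)\,\sigma_*$, the transcript is $(\epsilon,\delta)$-DP for all losses and optimizers.*

*(b) If $\sigma\le\sigma_*/(\kappa\sqrt{\log T})$, the GD instantiation is not $(\epsilon,\delta)$-DP for some smooth losses.*

*Remark 4.5.* Sketching does amplify the privacy of the transcript, but it needs a larger $b$ than claimed. Ignoring logarithms, (1) improves on the unsketched level $\sigma_1$ once $b\gtrsim(C\epsilon)^2/T$. The true threshold can fall below $\sigma_1$ only when $b>(C\epsilon)^4/T$. In the regime $\sigma_*=\sigma_3$, it then decays as $b^{-1/6}$ rather than $b^{-1/4}$.

*Remark 4.6.* Under the hypotheses of both Theorem 3.2 and Theorem 4.3(a), we have $\min\{1,\Sigma'/C\}\ge\min\{1,\mu_1\}/N$. Smooth convex losses therefore attain the product law within a factor $O(N^2)$. For a constant cohort size, convexity gains only a constant.

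## 5 NUMERICAL EVALUATION

The source paper's vision experiment uses

$$C=625,\quad N=4,\quad T=500,\quad b=4\times10^5,\quad \tau=1,\quad \sigma=0.1013,$$

and reports $(1.60,10^{-5})$-privacy for Fed-SGM. That calibration does not depend on the loss, the optimizer or the number of local steps.

**Proposition 5.1.** *With these parameters, there are smooth one-dimensional losses for which the transcript of the GD instantiation is not $(30,10^{-5})$-DP.*

The attack thresholds a sum of squared norms of the messages. Its loss is synthetic and has large curvature, so the proposition concerns the guarantee and not the leakage on EMNIST itself. The proof, in Appendix D, uses no simulation.

## 6 CONCLUSION

Perfectly hiding the sketch does not give Fed-SGM the guarantee (1). Under the conditions of Corollary 4.4, we have determined the correct noise level up to logarithmic factors. Two gaps remain. Our Hellinger bounds need not match when $q^2T<1$ and $1\lesssim s\lesssim\sqrt{\log T}$, and we do not determine the dependence on $N$ for convex losses. Our upper bounds protect only the transcript and do not cover a released model. We do not analyze the source paper's second design, Fed-DSSGM, whose server may see the model.

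## A RELATED WORKS

**Privacy from Sketching.** Secret random projections have been analyzed as privacy mechanisms by Blocki et al. (2012), Lev et al. (2026) and Hu et al. (2026). Our question arises when the hidden projection also drives a state that is never released. We do not dispute the single-round analyses of Fed-SGM, which hold the model fixed. In particular, the source paper's Theorem 2.2 is a single-round statement.

**Hidden-State Privacy.** Feldman et al. (2018) showed that hiding intermediate iterates can improve privacy for smooth convex losses. Annamalai (2024) and Cebere et al. (2025) used adversarial losses to limit such improvements in the nonconvex case. The idea of a loss that preserves evidence of one record comes from their work. Their adversary sees the last iterate. Ours sees no iterate, and the loss must write the evidence into the other clients' update norms.

**Two-Step Channels.** For a Markov chain, multiplying a divergence by a contraction coefficient is classical; see Balle et al. (2019) for its use in DP. Ling and Scarlett (2021) determine error exponents for relaying a bit across two noisy channels. Neither directly covers Fed-SGM, where the observation depends on the client and also enters the next state. Our proof adapts the reference-measure method of nonlinear filtering (Zakai, 1969). The coupling for sampling without replacement is standard (Wang et al., 2019).

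## B PROOFS OF THE LOWER BOUNDS

### B.1 Reading the Update Norms

Define
$$\Gamma(D)=\frac{1}{TN^2\tau^2}\sum_t\mathbb E_D\|\gamma_t\|^2\in[0,1].$$

**Lemma B.1.** *Suppose $D_0$ and $D_J$ differ in $J$ clients. On a path that replaces these clients one at a time, some neighboring pair satisfies*
$$\mathsf H\ge\frac{|\Gamma(D_J)-\Gamma(D_0)|}{12J}\min\{1,\mu_2\}.$$

*Proof.* By (2), $\xi_t=\|Y_t\|^2/v_t$ has law $\chi_b^2$ and is independent of the past and of $\gamma_t$. Put $\nu_t=v_t/v_*-1\in[0,\nu]$ and

$$S=\sum_t\frac{\|Y_t\|^2}{v_*}-Tb=b\sum_t\nu_t+\sum_t(1+\nu_t)(\xi_t-b).$$

The last sum is a martingale. Hence $\mathbb E_DS=\sqrt{Tb}\,\mu_2\Gamma(D)$. Since $\nu\le\mu_2$,

$$\|S\|_2\le Tb\nu+(1+\nu)\sqrt{2Tb}\le3\sqrt{Tb}\,(1+\mu_2).$$

Write $f-f'=(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$ and apply Cauchy–Schwarz:

$$|\mathbb E_{D_J}S-\mathbb E_{D_0}S|\le6\sqrt{Tb}\,(1+\mu_2)\,\mathsf H(Q_{D_0},Q_{D_J}).$$

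The triangle inequality along the path finishes the proof. □

### B.2 The Hidden Dynamics

Rescale the coordinates on which the losses depend by $x=N\theta/(\eta\tau)$. Describe client $c$ by $\psi_c=-\nabla_\theta\mathcal L_c/\tau$, viewed as a function of $x$. Its smoothness constant satisfies $\eta L=N\operatorname{Lip}(\psi_c)$.

Let $g_t=\sum_{c\in\mathcal C_t}\psi_c(x_t)$, so that $\|\gamma_t\|=\tau\|g_t\|$. Restricting $R_t$ to the relevant columns gives

$$x_{t+1}=x_t+R_t^\top R_tg_t-R_t^\top z_t/\tau.\tag{3}$$

In one dimension, this is

$$x_{t+1}=x_t+\rho_tg_t+\sqrt{\rho_t}\,G_t/s,\tag{4}$$

where $\rho_t\sim\chi_b^2/b$ and $G_t\sim\mathcal N(0,1)$ are independent of each other, the cohort and the past. We use $\mathbb E\rho_t^2\le3$ and $\Pr(|\rho_t-1|>u)\le2e^{-bu^2/8}$ for $u\le1$.

A *pusher* is a client with $\psi\equiv e_1$. The dataset $D_0$ consists of *ordinary* clients, specified separately in each construction, and $D_J$ replaces $J$ of them by pushers. Fix a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$, and $h'\le2$.

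The losses can be made bounded below by flattening their descending tails far from the origin. This preserves convexity where present and changes the law of a $T$-round run arbitrarily little.

### B.3 Proof of Theorem 3.1

**Lemma B.2 (Plateau).** *Let $1\le J\le C$ and $1\le T_0\le T$. Put $\bar n=qJ$ and $w=\bar nT_0/6$, and give ordinary clients $\psi(x)=h(x/w-1)$. Define*
$$\pi_1=\frac{36T}{(s\bar nT_0)^2},\qquad \pi_2=\frac{12(1+1/\bar n)}{T_0}.$$
*Under $D_0$, all $g_t$ vanish with probability at least $1-\pi_1$. Under $D_J$, we have $g_t=N$ for all $t\ge T_0$ with probability at least $1-\pi_1-\pi_2$.*

*Proof.* By Kolmogorov's inequality, all partial sums of $\sqrt{\rho_t}G_t/s$ lie in $[-w,w]$, except with probability $T/(sw)^2=\pi_1$. On this event, induction in (4) gives $x_t\le w$ and $g_t=0$ under $D_0$.

Under $D_J$, let $n_t$ count the sampled pushers. Then $g_t\ge n_t\ge0$. The variables $\rho_tn_t$ are i.i.d., with mean $\bar n$ and second moment at most $3(\bar n+\bar n^2)$. By Chebyshev's inequality,
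$$\sum_{t<T_0}\rho_tn_t\ge\bar nT_0/2=3w$$
except with probability $\pi_2$. On both events, $x_t\ge2w$ for all $t\ge T_0$, and so $g_t=N$. □

**Part (a).** Take $T_0=\lceil T/2\rceil$ and $J=\lceil240\max\{1,1/\mu_1\}\rceil$. Since $1/\mu_1=C/\Sigma$, we have $J\le C$. Moreover,
$$\pi_1\le\frac{144}{(J\mu_1)^2}\le0.01,\qquad \pi_2\le\frac{24}{T}+\frac{24}{qTJ}\le0.2.$$
At least $T/3$ rounds have $t\ge T_0$. Thus $\Gamma(D_0)\le0.01$ and $\Gamma(D_J)\ge0.79/3$. Lemma B.1 gives the claimed distance, since $1/J\gtrsim\min\{1,\mu_1\}$. Finally,
$$\eta L\le\frac{2N}{w}\le\frac{24C}{JT}\le\frac{\min\{C,\Sigma\}}{T}.$$

**Part (b).** Choose a smooth $\psi$ with $|\psi|\le1$, equal to $-x/N$ for $|x|\le1/16$ and to $1$ for $x\ge1/4$. With probability at least $0.99$, every round satisfies
$$\rho_t\in[1/2,3/2],\qquad |\sqrt{\rho_t}G_t/s|\le1/32.$$
Work on this event. Until a pusher is sampled, (4) gives $|x_{t+1}|\le|x_t|/2+1/32$. Hence $|x_t|\le1/16$ and $|g_t|\le1/16$, which shows $\Gamma(D_0)\le0.01+1/256$.

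Under $D_1$, the pusher is sampled before round $\lceil T/2\rceil$ with probability at least $1-e^{-1/2}>0.39$. At its first participation,
$$x_{t+1}\ge\Big(1-\rho_t\frac{N-1}{N}\Big)x_t+\rho_t-\frac1{32}\ge-\frac1{16}+\frac12-\frac1{32}>\frac14 .$$
From then on, $g_t=N$ and the iterates increase. Therefore $\Gamma(D_1)\ge0.38/3$, and Lemma B.1 applies with $J=1$. □

### B.4 Proof of Theorem 3.2

Set
$$J=\lceil2^{10}C/\Sigma'\rceil\le C/4,\qquad a=J/C,\qquad W=8N+2^{13}/s^2.$$
Then
$$a^2T\ge2^{20}\max\{1,\sigma^2/\tau^2\}.\tag{5}$$

Ordinary clients have two types:
$$\psi_\pm(x)=-\tfrac12\,h(u_\pm/W-1)\,(a,\pm1),\qquad u_\pm=ax^{(1)}\pm x^{(2)}.$$
Each is the negative gradient of a convex function of $u_\pm$. We have $\|\psi_\pm\|\le1$ and $\eta L\le2N/W\le1$. Split the types evenly in both $D_0$ and $D_J$, so that each type has at least $C/4$ clients. For a Gaussian sketch with two columns,
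$$\mathbb E\|R^\top Rg\|^2=(1+3/b)\|g\|^2\le4\|g\|^2.$$

**Step 1: Updates are small under $D_0$.** Let $\Theta_t$ be the sum of the cohort's values of $h(u_\pm/W-1)$. A nonzero value requires $u_\pm>W$. Therefore
$$\langle g_t,x_t\rangle\le-W\Theta_t/2,\qquad \|g_t\|^2\le N\Theta_t.$$
By (3) and $W\ge8N$,
$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-\frac W2\,\mathbb E\Theta_t+\frac2{s^2}.$$
Summing gives $\sum_t\mathbb E\Theta_t\le4T/(s^2W)$. Hence $\Gamma(D_0)\le1/(2048N)$.

**Step 2: The model drifts under $D_J$.** Given the past, the first coordinate of $g_t$ has mean at least $Na-Na/2$. Thus $x_t^{(1)}\ge Nat/2+\mathcal M_t$, where $\mathcal M$ is a martingale whose increments have variance at most $4N^2+s^{-2}$. For each $t\ge T/2$, Chebyshev's inequality and (5) give
$$\Pr\big(x_t^{(1)}<NaT/8\big)\le\frac{64(4N^2+s^{-2})}{N^2a^2T}\le\frac12 .$$
Outside this event, (5) also gives
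$$\max\{u_+,u_-\}\ge ax_t^{(1)}\ge Na^2T/8\ge2W.$$

**Step 3: Updates are large after the drift.** When $\max\{u_+,u_-\}\ge2W$, the second coordinates of $\psi_+$ and $\psi_-$ differ by at least $1/2$. Their variance over the population is therefore at least $\frac14\cdot\frac14\cdot\frac14=\frac1{64}$. The variance formula for sampling without replacement gives
$$\mathbb E[\|g_t\|^2\mid x_t]\ge N\,\frac{C-N}{C-1}\cdot\frac1{64}\ge\frac N{128}.$$
At least $T/3$ rounds have $t\ge T/2$, so $\Gamma(D_J)\ge1/(768N)$. Now apply Lemma B.1 with $1/J\gtrsim\min\{1,\Sigma'/C\}$. □

## C PROOFS OF THE UPPER BOUNDS

### C.1 Moment Bounds

Let $\phi_v$ denote the density of $\mathcal N(0,vI_b)$.

**Lemma C.1.** *Let $r\ge2$.*

*(a) Let $\ell$ be the likelihood ratio of $(R,R\gamma'+z)$ with respect to $(R,R\gamma+z)$, where $\|\gamma-\gamma'\|\le2\tau$. If $8rs\le1$, then $\|\ell-1\|_r\le12rs$ under the latter law.*

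*(b) Let $\ell=\phi_{v'}/\phi_v$, where $|v/v'-1|\le\bar y$. If $4r\sqrt b\,\bar y\le1$, then $\|\ell-1\|_r\le6r\sqrt b\,\bar y$ under $\phi_v$.*

*Proof.* Suppose $k\ge2r$ and $\mathbb E\ell^{k},\mathbb E\ell^{-k}\le2$. Then $\mathbb Ee^{k|\log\ell|}\le4$. The inequality $|u|^{2r}\le(2r/(ek))^{2r}e^{k|u|}$ gives $\|\log\ell\|_{2r}\le1.05\,r/k$. Also $\|\ell\|_{2r}\le2^{1/k}$. Since $|\ell-1|\le|\log\ell|(1+\ell)$, Hölder's inequality gives
$$\|\ell-1\|_r\le3r/k.$$
It remains to choose $k$.

For (a), take $k=1/(4s)$ and $j=\pm k$. Integrating first over $z$ and then over $R$,
$$\mathbb E\ell^j=\Big(1-\frac{j(j-1)\|\gamma-\gamma'\|^2}{bv_*}\Big)^{-b/2}\le\Big(1-\frac1{2b}\Big)^{-b/2}\le\sqrt2 .$$

For (b), take $k=1/(2\sqrt b\,\bar y)$, $j=\pm k$ and $y=v/v'-1$. Using $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$,
$$\log\mathbb E\ell^j=\frac b2\big(j\log(1+y)-\log(1+jy)\big)\le bk^2\bar y^2=\frac14.\qquad\square$$

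We also use the following inequality of Rio (2009). If $r\ge2$, $X,V\in L^r$ and $\mathbb E[V\mid X]=0$, then
$$\|X+V\|_r^2\le\|X\|_r^2+(r-1)\|V\|_r^2.\tag{6}$$

**Lemma C.2.** *Let $d_t,e_t$ be martingale differences whose conditional $L^r$ norms are at most $a$ and $a'$, respectively. Put $Z_t=\prod_{u<t}(1+d_u)$. If $rTa^2\le1$, then*
$$\Big\|\sum_{t<T}Z_te_t\Big\|_r\le2\sqrt{rT}\,a'.$$
*In particular, $\|Z_T-1\|_r\le2\sqrt{rT}\,a$.*

*Proof.* By (6), $\|Z_{t+1}\|_r^2\le(1+ra^2)\|Z_t\|_r^2$. Hence $\|Z_t\|_r\le\sqrt e<2$ for $t\le T$. Apply (6) to the partial sums of $Z_te_t$. For the last claim, take $e_t=d_t$. □

### C.2 Proof of Theorem 4.1

**Part (ii).** Let $P=\phi_{v_*}^{\otimes T}$. Given earlier messages, $Y_t$ is a mixture of the laws in (2), on any dataset. By Minkowski's inequality and Lemma C.1(b), its conditional density ratio with respect to $\phi_{v_*}$ is within $6p\sqrt b\,\nu$ of $1$ in $L^p$. Apply Lemma C.2.

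For (i) and (iii), fix one of the two neighbors. Call the client in which they differ the *target*.

**Step 1: A common reference law.** In each round, draw $N-1$ non-target clients uniformly, followed by one further non-target client, the *spare*. Compute their clipped updates and the target's clipped update. If $N=C$, give the spare the update zero.

Let $\gamma_t$ be the sum that uses the spare, and let $\gamma_t'$ be the sum that uses the target instead. Both have norm at most $N\tau$, and $\|\gamma_t-\gamma_t'\|\le2\tau$.

Under $\mathbf P$, always use $\gamma_t$. Under $\mathbf Q$, use $\gamma_t'$ with probability $q$ and $\gamma_t$ otherwise. Then $Y$ has the true law $Q$ under $\mathbf Q$. Its law $P$ under $\mathbf P$ does not depend on the target's data. All expectations below are under $\mathbf P$.

Let $\mathcal G_t$ contain all earlier rounds and the updates just computed. Thus it contains neither $R_t$ nor $Y_t$. Define
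$$\ell_t=\frac{\phi_{v_*}(Y_t-R_t\gamma_t')}{\phi_{v_*}(Y_t-R_t\gamma_t)},\qquad Z_t=\prod_{u<t}\big(1+q(\ell_u-1)\big).$$
Then $d\mathbf Q/d\mathbf P=Z_T$ and $dQ/dP=\mathbb E[Z_T\mid Y]$. Lemmas C.1(a) and C.2 give $\|Z_T-1\|_p\lesssim p^{3/2}\mu_1$. Conditional Jensen's inequality proves (i).

**Step 2: Separate the direct effect.** Let $v_t,v_t'$ be the variances in (2) for $\gamma_t,\gamma_t'$. Integrating out $R_t$ gives
$$\bar\ell_t:=\mathbb E[\ell_t\mid\mathcal G_t,Y_t]=\frac{\phi_{v_t'}(Y_t)}{\phi_{v_t}(Y_t)}.$$
Write $Z_T-1=A+B$, where
$$A=q\sum_tZ_t(\bar\ell_t-1),\qquad B=q\sum_tZ_t(\ell_t-\bar\ell_t).$$
We have
$$\Big|\frac{v_t}{v_t'}-1\Big|\le\frac{2\tau\cdot2N\tau}{bv_*}=\frac{4\nu}{N}.$$
By conditional Jensen's inequality, the conditional norm of $\ell_t-\bar\ell_t$ is at most twice that of $\ell_t-1$. Lemmas C.1 and C.2, with $r=2p$, therefore give
$$\|A\|_p\lesssim p^{3/2}\,\frac{q\sqrt{Tb}\,\nu}{N}=p^{3/2}\mu_0,\qquad \|B\|_{2p}\lesssim p^{3/2}\mu_1.\tag{7}$$

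**Step 3: Reweight the transcript to pure noise.** Set
$$m_t=\frac{\phi_{v_*}(Y_t)}{\phi_{v_t}(Y_t)},\qquad M=\prod_{t<T}m_t.$$
Since $\mathbb E[m_t\mid\mathcal G_t]=1$, Lemmas C.1(b) and C.2 give
$$\|M-1\|_{2p}\lesssim p^{3/2}\mu_2.\tag{8}$$
The key identity is
$$\mathbb E[BM\mid Y]=0.\tag{9}$$

To prove it, fix a bounded function $F$ of the transcript and a round $t$. Multiplication by $m_u$ changes the conditional law of $Y_u$ into $\phi_{v_*}$, whatever the past. Integrating the later rounds in reverse order therefore gives
$$\mathbb E\Big[F(Y)\prod_{u>t}m_u\ \Big|\ \mathcal G_t,R_t,Y_t\Big]=F_t(Y_0,\dots,Y_t)$$
for a bounded function $F_t$ of the messages alone. The product $F_tZ_t\prod_{u\le t}m_u$ is determined by $(\mathcal G_t,Y_t)$. Meanwhile, $\mathbb E[\ell_t-\bar\ell_t\mid\mathcal G_t,Y_t]=0$. Hence
$$\mathbb E\big[F(Y)\,M\,Z_t(\ell_t-\bar\ell_t)\big]=0.$$
The moment bounds above ensure integrability. Summing over $t$ proves (9).

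**Step 4: Put the pieces together.** By (9),
$$\frac{dQ}{dP}-1=\mathbb E\big[A+B(1-M)\mid Y\big].$$
By Jensen's and Hölder's inequalities, its $L^p$ norm is at most $\|A\|_p+\|B\|_{2p}\|M-1\|_{2p}$. Equations (7) and (8) prove (iii). □

### C.3 Proof of Theorem 4.3

**Part (c).** The Hellinger affinity $\int\sqrt{ff'}$ of two laws in (2) is
$$\cosh\big(\tfrac12\log(v'/v)\big)^{-b/2}\ge e^{-b\nu^2/16}.$$
Affinity is jointly concave, so the same bound holds for any two mixtures of these laws. Integrating the rounds in reverse order shows that any two transcript laws have affinity at least $e^{-\mu_2^2/16}$. This proves the upper bound, even for datasets that are not neighbors.

For the limit, apply Lemma B.2 with $J=1$ and $T_0=\lceil\lambda T\rceil$, where $\lambda=\min\{\mu_1,qT\}^{-1/2}\to0$. Then
$$\pi_1\le\frac{36}{(\lambda\mu_1)^2}\to0,\qquad \pi_2\le\frac{24}{\lambda qT}\to0.$$
Put $n=(T-T_0)b$. The statistic $\sum_{t\ge T_0}\|Y_t\|^2/v_*$ is within $o(1)$ in total variation of $\chi_n^2$ under $D_0$, and of $(1+\nu)\chi_n^2$ under $D_1$. These two laws have affinity $\cosh(\frac12\log(1+\nu))^{-n/2}$. Since $\nu\to0$ and $n\nu^2\to\mu_2^2$, this tends to $e^{-\mu_2^2/16}$. Data processing completes the proof.

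**Parts (a) and (b).** The lower bounds are Theorem 3.1. Part (c) gives $\mathsf H_*\lesssim\min\{1,\mu_2\}$. This settles (b), and it settles (a) unless $\mu_1$ is below a small constant.

In the remaining case, $s$ is also small, because $q^2T\ge1$ implies $s\le\mu_1$. Apply Theorem 4.1 with $p=2$, using $\mathsf H(Q,P)\le\|dQ/dP-1\|_2$ and the triangle inequality. If $\mu_2$ is above a small constant, use (i). Otherwise use (iii), noting that $\mu_0=\mu_1\mu_2/\Sigma\le\mu_1\mu_2$. □

### C.4 Proofs of Lemma 2.1 and Corollary 4.4

**Lemma 2.1.** Where $f\ge f'$,
$$\sqrt f-\sqrt{f'}\le(e^{\epsilon/2}-1)\sqrt{f'}+\sqrt{(f-e^\epsilon f')_+}.$$
Square, integrate, and add the symmetric bound. This gives $\mathsf H^2\le4(e^{\epsilon/2}-1)^2+4\delta\le6\epsilon^2$. □

**Corollary 4.4(a).** Let $p=\log(1/\delta)$ and $\lambda=\sigma/\sigma_*\ge\kappa p^{3/2}$. We first show that Theorem 4.1 gives a bound of at most $\epsilon/12$.

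If $\sigma_*=\sigma_2$, then $\mu_2=\epsilon/\lambda^2$, and (ii) suffices. Otherwise $s\le1/\lambda$ and $\min\{\sigma_1,\sigma_3\}\le\sigma_*<\sigma_2$. There are two cases.

- If $\sigma_1\le\sigma_3$, then $\mu_1\le\epsilon/\lambda$, and (i) suffices.
- If $\sigma_3<\sigma_1$, then at noise $\sigma_3$ both $\mu_1$ and $\mu_2$ exceed $\epsilon$ and their product is $\epsilon$. Both are therefore below $1$ there. At noise $\sigma$, we get $\mu_1\le1/\lambda$, $\mu_2\le1/\lambda^2$, $\mu_1\mu_2\le\epsilon/\lambda^3$ and $\mu_0\le1/(C\lambda^2)\le\epsilon/\lambda^2$. Thus (iii) suffices.

Now put $y=\epsilon/4$. Since $|u|\le y+|u|^p/y^{p-1}$, every event $E$ satisfies
$$|Q(E)-P(E)|\le yP(E)+y\,3^{-p}$$
for both neighbors. Eliminating $P(E)$ gives
$$Q_D(E)\le\frac{1+y}{1-y}\,Q_{D'}(E)+\frac{2y}{1-y}\,3^{-p}\le e^\epsilon Q_{D'}(E)+\delta.$$

**Corollary 4.4(b).** We have $\sigma\le\sigma_2/\kappa$, so $\mu_2\ge\kappa\epsilon$. In addition, one of the following holds.

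- $\sigma\le\min\{\sigma_1,\sigma_3\}/\kappa$. Then $\mu_1,\mu_1\mu_2\ge\kappa\epsilon$ and $\Sigma=C\mu_1\ge\kappa$. Theorem 3.1(a) applies.
- $\sigma\le\sigma_0/(\kappa\sqrt{\log T})$. Then Theorem 3.1(b) applies.

In either case, $\mathsf H\gtrsim\min\{1,\kappa\epsilon\}=\kappa\epsilon$. For large $\kappa$, this contradicts Lemma 2.1. □

## D PROOF OF PROPOSITION 5.1

Here $q=0.0064$, $1/s=0.2026$ and $\nu\in[9.74,9.75]\times10^{-4}$. Give ordinary clients a smooth $\psi$ with $|\psi|\le1$ and
$$\psi(0)=-1,\qquad \psi=-\tfrac14\ \text{ on }(-\infty,-2.2],\qquad \psi=1\ \text{ on }[-2.1,-1]\cup[1,\infty).$$
Compare $D_0$ with $D_1$. Put $n=499b$, and consider the event
$$E=\Big\{\sum_{t\ge1}\|Y_t\|^2\ge(1+\nu)v_*n\Big\}.$$
By (2), $\Xi=\sum_{t\ge1}\|Y_t\|^2/v_t$ has law $\chi_n^2$ and is independent of round $0$.

**Under $D_0$.** By (4), an increment with aggregate $g$ satisfies
$$\mathbb E\,e^{40(x_{t+1}-x_t)}=\mathbb E\,e^{\rho_t(40g+800/s^2)},\qquad 800/s^2<32.84.$$
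In round $0$, we have $g=-4$, so
$$\mathbb Ee^{40x_1}\le(1+254.32/b)^{-b/2}\le e^{-127}.$$
While $x_t\le-2.2$, we have $g=-1$, and the conditional expectation above is at most $1$. Ville's inequality for the stopped supermartingale gives
$$\Pr(\exists t\ge1:x_t>-2.2)\le e^{-127+88}=e^{-39}.$$
Outside this event, $v_t=(1+\nu/16)v_*$ for all $t\ge1$. Then $E$ requires $\Xi\ge(1+y)n$ with $y=9.1\times10^{-4}$. The chi-square Chernoff bound gives probability at most
$$\exp\big(-\tfrac n2(y^2/2-y^3/3)\big)\le e^{-41}.$$
Hence $Q_{D_0}(E)\le e^{-38}$.

**Under $D_1$.** With probability at least $0.49q$, the pusher is in the first cohort, $\rho_0\in[0.98,1.02]$ and $G_0\in[0,4]$. Then $g_0=-2$ and $x_1\in[-2.04,-1.14]$.

Except with probability $0.02$, all later rounds have $\rho_t\in[0.98,1.02]$ and $G_t\ge-4$. Each later increment is then at least $3.1$. Consequently, $g_t=4$ and $v_t=(1+\nu)v_*$ for all $t\ge1$.

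The Berry–Esseen theorem gives $\Pr(\Xi\ge n)\ge0.49$. Therefore
$$Q_{D_1}(E)\ge0.0064\cdot0.49\cdot0.47>0.0014.$$
On the other hand, $e^{30}Q_{D_0}(E)+10^{-5}\le e^{-8}+10^{-5}<0.0004$. The transcript is thus not $(30,10^{-5})$-DP. □
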